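\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\Kes}{K_{\tt es}}
\newcommand{\Kdi}{K_{\tt di}}
\newcommand{\Kint}{K_{\tt int}}
\newcommand{\Kke}{K_{\tt ke}}
\newcommand{\aopt}{\alpha_{\tt opt}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Assignable spectra of PID passivity-based controllers for flexible-joint systems with undamped links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which poles can be given to the linearized closed loop of an underactuated mechanical system by tuning a PID passivity-based controller. We assume that the unactuated modes are coupled to the $m$ actuators in independent directions, as in flexible-joint manipulators. We allow all gains that keep the closed-loop inertia and stiffness positive definite and the damping positive semi-definite. If the unactuated coordinates are undamped, a Hurwitz polynomial is assignable if and only if, for every $k$, its phase at the $k$th antiresonance lies between $k\pi$ and $(k+m-1)\pi$, with equality at no more than one frequency. This gives the exact optimal rate of convergence. The optimum is approached with real poles and without gyroscopic forces. For unactuated damping of small size $\epsilon$, we also quantify the benefit of feeding back the unactuated velocities. If there is no inertial coupling and a single simple antiresonance limits the rate, this feedback raises the optimum by an explicit multiple of $\sqrt\epsilon$, whereas without it the change is $O(\epsilon)$.
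\end{abstract}

\section{Introduction}
Passivity-based control (PBC) stabilizes a mechanical system by shaping its energy and injecting damping. Stability then holds for a large set of gains, and the choice among them decides the transient response.

Chan-Zheng, Borja, and Scherpen \cite{source}, extending \cite{rules,expo}, give tuning rules for controllers that preserve the mechanical structure. One of them \cite[Theorem 4]{source} makes all the poles real by imposing a lower bound on the smallest eigenvalue of the damping matrix. No gains satisfy this rule on the flexible-joint manipulator of their experiments, because its links are almost undamped. For that robot they increase the motor damping and add a gyroscopic-related gain $\Kint$ on the link velocities, and they observe a slight improvement from the latter. We ask what tuning can achieve in this situation. Which spectra are possible? Does removing the oscillations cost speed? How much can $\Kint$ contribute?

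Several related facts are known. The natural frequencies of an undamped structure interlace with the zeros of its collocated transfer matrix, that is, with its antiresonances \cite{williams,preumont}. PID pole placement for a single elastic joint is classical \cite{zhang}. There the characteristic polynomial obeys one affine constraint, and root optimization under one such constraint is solved in \cite{blondel}. Optimal decay rates for given inertia and stiffness, with damping allowed on all the coordinates, are studied in \cite{freitas} and, for two degrees of freedom, in \cite{arnold}. Kotyczka \cite{kotyczka} assigns local dynamics in interconnection and damping assignment PBC, which can reshape the energy of the unactuated coordinates as well. The gain $\Kint$ and related coupling terms are studied in \cite{ident,borja}. We know of no description of the spectra assignable by PID-PBC to an underactuated system with several actuators.

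Our constructions use Veseli\'c's realization of a stable spectrum by a single damper \cite{veselic} and the idea of the converse to Cauchy interlacing of Fan and Pall \cite{fanpall}. The necessary condition rests on a standard property of matrices with positive definite Hermitian part (see \cite{phases}). Our contributions are the following. Items (i)--(iii) assume that the unactuated coordinates are undamped, and items (i), (iii), and (iv) assume a rank condition that flexible-joint manipulators satisfy.
\begin{itemize}
\item[(i)] We characterize the assignable stable spectra by inequalities that involve only the antiresonances (Theorem~\ref{t:assign}).
\item[(ii)] For distinct antiresonances and at least two actuators, we show that this characterization fails whenever the rank condition does (Proposition~\ref{p:rank}).
\item[(iii)] We compute the optimal rate of convergence and show that it is approached with real poles (Theorem~\ref{t:rate}).
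\item[(iv)] We show that the optimum is continuous at zero natural damping. Under the further hypotheses stated in the abstract, we find the leading correction and show that it is due to $\Kint$ (Theorem~\ref{t:damp}).
\end{itemize}

Section~\ref{s:prel} formulates the problem. Sections~\ref{s:assign}--\ref{s:damp} treat the assignable spectra, the optimal rate, and the natural damping. Section~\ref{s:case} contains two examples, including the manipulator of \cite{source}, and Section~\ref{s:end} concludes.

\textbf{Notation}: We write $X\succ0$ ($X\succeq0$) for a symmetric positive definite (semi-definite) matrix, $e_j$ for the canonical basis vectors, and $i$ for the imaginary unit. Polynomials have real coefficients. A polynomial is Hurwitz if its roots have negative real part, and its \emph{rate} is minus the largest real part of a root.

\textbf{Caveat}: poles and rates always refer to the linearization at the desired equilibrium.

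\section{Preliminaries and problem formulation}\label{s:prel}
\subsection{The plant}
Consider
\begin{equation}\label{plant}
\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH-D\nabla_pH+Gu,
\end{equation}
where $H=\frac12p^\top M^{-1}(q)p+U(q)$ and $M(q)\succ0$. The vector $q=col(q_u,q_a)\in\rea^n$ has $\ell\ge1$ unactuated and $m=n-\ell\ge1$ actuated coordinates, $G=col(0_{\ell\times m},I_m)$, and $D=\diag(D_u,D_a)\succeq0$ is constant. The desired configuration $q_\star$ satisfies $\nabla_{q_u}U(q_\star)=0$. Write
\[
M(q_\star)=\begin{bmatrix}M_u&M_{au}^\top\\M_{au}&M_a\end{bmatrix},\quad
\nabla^2U(q_\star)=\begin{bmatrix}K_u&K_{au}^\top\\K_{au}&K_a\end{bmatrix}.
\]
Throughout, $K_u\succ0$. Fix $\Phi$ such that
\[
\Phi^\top M_u\Phi=I_\ell,\qquad \Phi^\top K_u\Phi=\Omega^2,
\]
where $\Omega=\diag(\omega_1,\dots,\omega_\ell)$ and $0<\omega_1\le\dots\le\omega_\ell$. The $\omega_k$ are the \emph{antiresonances}, the natural frequencies of the plant with its actuators locked. Most results use the following condition.

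\begin{assumption}\label{a:rank}
The matrix $L:=K_{au}-M_{au}M_u^{-1}K_u$ has rank $\ell$.
\end{assumption}

This implies $\ell\le m$. It holds for flexible-joint manipulators, where $M_{au}=0$ and $-K_{au}$ is the joint stiffness matrix. For $\ell=1$ and $D_u=0$ it is equivalent to controllability of the linearization.

\subsection{The controller}
We consider
\begin{equation}\label{control}
\begin{split}
u={}&G^\top\nabla U(q_\star)-\Kes G^\top(q-q_\star)\\
&-\Kdi\dot q_a-\Kint\dot q_u-\Kke\ddot q_a,
\end{split}
\end{equation}
with $\Kes$ and $\Kke$ symmetric. This is the controller of \cite[Section VI]{source} together with the derivative term of PID-PBC \cite{expo}, which shapes the kinetic energy. We do not require $\Kdi$ to be symmetric. The closed-loop characteristic polynomial is
\[
\chi(s)=\det(s^2M_c+sC+K_c)/\det M_c,
\]
where
\begin{gather*}
M_c=M(q_\star)+G\Kke G^\top,\quad K_c=\nabla^2U(q_\star)+G\Kes G^\top,\\
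C=\begin{bmatrix}D_u&0\\ \Kint&D_a+\Kdi\end{bmatrix}.
\end{gather*}
The skew-symmetric part of $C$ is an intrinsic gyroscopic term in the sense of \cite{source}.

\begin{definition}
The gains are \emph{admissible} if $M_c\succ0$, $K_c\succ0$, and $C+C^\top\succeq0$. A polynomial is \emph{assignable} if it equals $\chi$ for some admissible gains. The \emph{optimal rate} $\aopt$ is the supremum of the rates of the assignable polynomials.
\end{definition}

Admissibility means that the shaped energy has a nondegenerate minimum at the equilibrium and does not increase. It puts no sign on the individual gains, so the controller may cancel part of the inertia or friction of the actuators.

\begin{lemma}\label{l:normal}
Let $D_u=0$ or $M_{au}=0$. The assignable polynomials are exactly those of the form $\det(s^2I_n+s\hat C+N)$ with
\begin{equation}\label{normal}
N=\begin{bmatrix}\Omega^2&B^\top\\B&N_a\end{bmatrix}\succ0,\quad
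\hat C=\begin{bmatrix}\Phi^\top D_u\Phi&0\\C_{\tt int}&C_a\end{bmatrix},
\end{equation}
where $\hat C+\hat C^\top\succeq0$ and $B=W^\top L\Phi$ for some invertible $W$. Here $C_{\tt int}=W^\top\Kint\Phi$ and $C_a=W^\top(D_a+\Kdi)W$. If $D_u=0$, then $C_{\tt int}=0$. Moreover, $N$ and $\hat C$ stay bounded when the coefficients of $\chi$ do.
\end{lemma}
\begin{proof}
If $D_u=0$, then $C+C^\top\succeq0$ forces $\Kint=0$. Choose $W$ with
\[
W^\top(M_a+\Kke-M_{au}M_u^{-1}M_{au}^\top)W=I_m.
\]
Congruence by
\[
\begin{bmatrix}\Phi&-M_u^{-1}M_{au}^\top W\\0&W\end{bmatrix}
\]
takes $(M_c,C,K_c)$ to $(I_n,\hat C,N)$. Conversely, any invertible $W$ determines $\Kke$, and then $N_a$, $C_a$, $C_{\tt int}$ determine $\Kes$, $\Kdi$, $\Kint$.

Let $R\succeq0$ and $J$ be the symmetric and skew-symmetric parts of $\hat C$. The coefficients of $s^{2n-1}$ and $s^{2n-2}$ in $\chi$ are $\tr R$ and
\[
\tr N+\sum_{j<l}(R_{jj}R_{ll}-R_{jl}^2)+\sum_{j<l}J_{jl}^2.
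\]
All these terms are nonnegative, which proves the last claim.
\end{proof}

Under Assumption~\ref{a:rank}, $B$ ranges over all $m\times\ell$ matrices of rank $\ell$.

\subsection{The phase of a polynomial}
Let $f$ have no roots in $\Re s>0$, and let $f(0)>0$. On that half-plane, $\arg f$ denotes the continuous branch that vanishes on the real axis. Its limit at a point $i\omega$ with $\omega>0$ and $f(i\omega)\ne0$ is the \emph{phase} $\theta_f(\omega)$. If $f$ is Hurwitz of degree $2n$, then $\theta_f$ increases continuously and strictly from $0$ to $n\pi$.

If $f=s^2+2as+b$ has rate at least $\alpha>0$, then $a\ge\alpha$ and $f(-\alpha)\ge0$. Hence
\begin{equation}\label{quad}
\omega\cot\theta_f(\omega)=\frac{b-\omega^2}{2a}\ge\alpha-\frac{\alpha^2+\omega^2}{2a}\ge\frac{\alpha^2-\omega^2}{2\alpha}.
\end{equation}
The last expression corresponds to $(s+\alpha)^2$. Summing over quadratic factors, every monic $\chi$ of degree $2n$ and rate at least $\alpha$ satisfies
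\begin{equation}\label{phasebound}
\theta_\chi(\omega)\le2n\arctan(\omega/\alpha).
\end{equation}

\subsection{Problem formulation}
Describe the assignable Hurwitz polynomials, compute $\aopt$, and decide whether this rate is compatible with real poles.

\section{The assignable spectra}\label{s:assign}
We begin with a restriction that holds for every plant, with or without Assumption~\ref{a:rank}. Set $z(s):=\det(s^2M_u+sD_u+K_u)$, which no gain can change.

\begin{proposition}\label{p:band}
Every assignable Hurwitz polynomial satisfies
\begin{equation}\label{band}
\theta_z(\omega)\le\theta_\chi(\omega)\le\theta_z(\omega)+m\pi
\end{equation}
whenever $z(i\omega)\neq0$. If $D_u=0$, then
\begin{equation}\label{inter}
k\pi\le\theta_\chi(\omega_k)\le(k+m-1)\pi,\qquad k=1,\dots,\ell,
\end{equation}
and consequently
\begin{equation}\label{alpha0}
\aopt\le\alpha_0:=\min_{1\le k\le\ell}\ \omega_k\cot\frac{k\pi}{2n}.
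\end{equation}
\end{proposition}
\begin{proof}
For $\Re s>0$, the matrix $sM_c+C+K_c/s$ has positive definite Hermitian part. Principal submatrices and Schur complements inherit this property. Hence the pivots, that is, the ratios of consecutive leading principal minors, have positive real part. The product of the last $m$ pivots is a positive multiple of $\chi(s)/(s^mz(s))$. Therefore
\begin{equation}\label{angles}
\arg\chi(s)-\arg z(s)-m\arg s
\end{equation}
is a sum of $m$ angles in $(-\frac\pi2,\frac\pi2)$. Letting $s\to i\omega$ gives \eqref{band}.

If $D_u=0$, then $\theta_z(\omega)=\pi\,\#\{k:\omega_k<\omega\}$. Approaching $\omega_k$ from the right and from the left gives \eqref{inter}. Then \eqref{phasebound} gives \eqref{alpha0}.
\end{proof}

Under the rank condition, the only further restriction concerns the cases of equality.

\begin{theorem}\label{t:assign}
Let $D_u=0$ and let Assumption~\ref{a:rank} hold. A monic Hurwitz polynomial $\chi$ of degree $2n$ is assignable if and only if it satisfies \eqref{inter} and all the equalities in \eqref{inter}, if any, occur at the same value of $\omega_k$. In that case it is assignable with $\Kint=0$ and with $D_a+\Kdi$ symmetric of rank one.
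\end{theorem}
\begin{proof}
\emph{Necessity.} Only the statement about equalities remains to be proved. We use the form \eqref{normal}. Let $\bar\omega=\omega_{h+1}=\dots=\omega_{h+\mu}$ have multiplicity $\mu$. Let $B_0$ consist of the corresponding columns of $B$, and let $\mathcal B$ be its range, of dimension $\mu$. We claim that an equality at $\bar\omega$ forces the range of $C_a+C_a^\top$ to lie in $\mathcal B$.

Suppose that the range does not lie in $\mathcal B$. Since $C_a+C_a^\top\succeq0$, there is a unit vector $w\perp\mathcal B$ with $w^\top C_aw>0$. The Schur complement
\[
Z(s)=sI_m+C_a+\tfrac1s\big(N_a-B(s^2I_\ell+\Omega^2)^{-1}B^\top\big)
\]
has positive definite Hermitian part for $\Re s>0$. In any orthonormal basis, the arguments of its pivots add up to \eqref{angles}. Take a basis that begins with a basis of $\mathcal B$ followed by $w$. For $s=i\bar\omega+\eta$ and $\eta\downarrow0$,
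\[
Z(s)=\frac{B_0B_0^\top}{2\bar\omega^2\eta}+O(1).
\]
So the arguments of the first $\mu$ pivots tend to zero. The next pivot is $w^\top Z(s)w+O(\eta)$, which has a finite limit with real part $w^\top C_aw>0$. Since $\arg z(s)\to(h+\mu/2)\pi$, we obtain
\[
\Big|\theta_\chi(\bar\omega)-h\pi-\frac{(\mu+m)\pi}{2}\Big|<\frac{(m-\mu)\pi}{2}.
\]
That is, $(h+\mu)\pi<\theta_\chi(\bar\omega)<(h+m)\pi$, and there is no equality at $\bar\omega$. This proves the claim.

Because $B$ is injective, the spaces $\mathcal B$ of two different frequencies intersect trivially. Equalities at both would give $\tr\hat C=0$, which is impossible for a Hurwitz polynomial.

\emph{Sufficiency.} We first realize $\chi$ with one damper, as in \cite{veselic}. Define $\nu_1<\dots<\nu_{n-1}$ by $\theta_\chi(\nu_j)=j\pi$, and put $P(s)=\prod_j(s^2+\nu_j^2)$. The odd part of $\chi$ vanishes at $\pm i\nu_j$, so it equals $d\,sP(s)$ with $d>0$. Partial fractions in $s^2$ give
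\begin{equation}\label{pf}
\frac{\chi(s)}{P(s)}=s^2+ds+\kappa-\sum_{j=1}^{n-1}\frac{c_j^2}{s^2+\nu_j^2},
\end{equation}
where $c_j^2=-\chi(i\nu_j)/\prod_{l\ne j}(\nu_l^2-\nu_j^2)$. This number is positive because $\chi(i\nu_j)$ has sign $(-1)^j$, and we take $c_j>0$. With $\Lambda=\diag(\nu_j^2)$,
\[
\chi(s)=\det(s^2I_n+s\,d\,e_ne_n^\top+N_0),\quad
N_0=\begin{bmatrix}\Lambda&c\\c^\top&\kappa\end{bmatrix}.
\]
The Schur complement of $\Lambda$ in $N_0$ is $\chi(0)/P(0)>0$, so $N_0\succ0$.

It suffices to find an $\ell$-dimensional subspace $V\subseteq\rea^{n-1}$ with two properties:
\begin{itemize}
\item[P1.] The compression of $\Lambda$ to $V$ has eigenvalues $\omega_1^2,\dots,\omega_\ell^2$.
\item[P2.] No nonzero vector of $V_0:=\{v\in V:\Lambda v\in V\}$ is orthogonal to $c$.
\end{itemize}
Indeed, complete an orthonormal eigenbasis of the compression to an orthonormal basis of $\rea^n$ that ends with $e_n$. In this basis $N_0$ has the form \eqref{normal}, and P2 says that $B$ is injective. Lemma~\ref{l:normal} then provides the gains.

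Condition \eqref{inter} reads $\nu_k\le\omega_k\le\nu_{k+m-1}$. We distinguish three cases.

\emph{(a) All the inequalities are strict and $m>\ell$.} The planes $\spn(e_k,e_{k+m-1})$, $k\le\ell$, are mutually orthogonal and $\Lambda$-invariant. The $k$th plane contains a unit vector $v_k$ with $v_k^\top\Lambda v_k=\omega_k^2$, and $v_k$ is not an eigenvector. So $V=\spn(v_1,\dots,v_\ell)$ satisfies P1, and $V_0=\{0\}$.

\emph{(b) There is an equality $\omega_k=\nu_j$, with $j\in\{k,k+m-1\}$.} Set $v_k=e_j$. Delete $\omega_k$ and $\nu_j$ from their lists and renumber the remaining entries as $\omega'_l$ and $\nu'_l$. The interval $[\nu'_l,\nu'_{l+m-1}]$ contains the interval originally attached to $\omega'_l$. Hence
\[
\nu'_l<\omega'_l<\nu'_{l+m-1},\qquad l=1,\dots,\ell-1,
\]
because an equality here would be an equality in \eqref{inter} at a frequency other than $\nu_j$. Since $m>\ell-1$, the construction in (a) provides the other $\ell-1$ vectors in $e_j^\perp$. Then $V_0=\spn(e_j)$, and $c_j>0$ gives P2.

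\emph{(c) All the inequalities are strict and $m=\ell$.} Then $\ell\ge2$. For $1<k<\ell$, choose $v_k$ as in (a). The unused coordinates span $E=\spn(e_1,e_\ell,e_{2\ell-1})$, on which the eigenvalues $a_j$ of $\Lambda$ satisfy $a_1<\omega_1^2<a_2<\omega_\ell^2<a_3$. Thus
\[
\frac{(x-\omega_1^2)(x-\omega_\ell^2)}{\prod_{j=1}^3(x-a_j)}=\sum_{j=1}^3\frac{w_j^2}{x-a_j}
\]
for a unit vector $w\in E$ with three nonzero entries. By Cramer's rule, the compression of $\Lambda$ to $E\cap w^\perp$ has eigenvalues $\omega_1^2$ and $\omega_\ell^2$. Adding this plane to the span of the $v_k$ gives P1. The space $V_0$ is the line $E\cap\{w,\Lambda w\}^\perp$. Sign changes of the coordinates commute with $\Lambda$, so we may arrange that this line is spanned by a nonnegative vector. Then P2 holds.
\end{proof}

In particular, under these hypotheses gyroscopic gains do not enlarge the set of assignable stable spectra. The next result shows that the rank condition cannot be weakened.

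\begin{proposition}\label{p:rank}
Let $D_u=0$ and $m\ge2$, and let the antiresonances be distinct. If $\rank L<\ell$, then some monic Hurwitz polynomial of degree $2n$ satisfies \eqref{inter} strictly and is not assignable.
\end{proposition}
\begin{proof}
Some column of $L\Phi$, say the $k$th, is a linear combination of the others. The same relation holds among the columns $b_j$ of every $B$ in \eqref{normal}. Choose $0<\sigma_1<\dots<\sigma_n$ with $\sigma_k<\omega_k$, with $\sigma_j=\omega_j$ for the other $j\le\ell$, and with $\sigma_{\ell+1}>\omega_\ell$. Set
\[
\chi_\eta=\prod_{j\le n}\big(s^2+(\sigma_j-2\eta)^2\big)+\eta s\prod_{j<n}\big(s^2+(\sigma_j-\eta)^2\big).
\]
For small $\eta>0$, the roots of the even and odd parts are imaginary and interlace strictly. By the Hermite--Biehler theorem \cite{gantmacher}, $\chi_\eta$ is Hurwitz. It has $\nu_j=\sigma_j-\eta$, so \eqref{inter} holds strictly.

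Suppose that $\chi_\eta$ is assignable for all small $\eta$. By Lemma~\ref{l:normal}, $(N,\hat C)$ converges along a sequence $\eta\to0$. The limit $\hat C$ is skew-symmetric because its trace is zero. Thus $X(\omega)=N-\omega^2I_n+i\omega\hat C$ is Hermitian, with determinant $\prod_j(\sigma_j^2-\omega^2)$ and $X(0)\succ0$.

Let $j\le\ell$ and $j\neq k$. The determinant has $j-1$ zeros in $(0,\omega_j)$, all simple, so $X(\omega_j)$ has at most $j-1$ negative eigenvalues. It is negative definite on $\spn(e_1,\dots,e_{j-1})$. Hence it is positive semi-definite on the $X(\omega_j)$-orthogonal complement of that span. This complement contains $e_j$, and $e_j^\top X(\omega_j)e_j=0$. It follows that $X(\omega_j)e_j=0$, that is, $b_j=0$.

The linear relation now gives $b_k=0$. Then $\det X(\omega_k)=0$, although $\omega_k$ is none of the $\sigma_j$.
\end{proof}

\section{The optimal rate of convergence}\label{s:rate}
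The bound \eqref{alpha0} comes from placing all the poles at one point. When the antiresonances are far apart, this violates the upper inequalities in \eqref{inter}, and some poles must be much faster than the others. For $t\in[0,2n]$ and $x>0$, define
\[
\Theta_t(x):=\lfloor t\rfloor\arctan x+\arctan\big((t-\lfloor t\rfloor)x\big).
\]
This function is continuous and increasing in both variables. The function $\omega\mapsto\Theta_t(\omega/\alpha)$ is the phase of a polynomial with $\lfloor t\rfloor$ roots at $-\alpha$ and at most one further root.

\begin{theorem}\label{t:rate}
Let $D_u=0$ and let Assumption~\ref{a:rank} hold. Then $\aopt$ is the largest $\alpha>0$ for which some $t\in[0,2n]$ satisfies
\begin{equation}\label{opt}
k\pi\le\Theta_t(\omega_k/\alpha)\le(k+m-1)\pi,\quad k=1,\dots,\ell.
\end{equation}
For every $\alpha<\aopt$, there are admissible gains with $\Kint=0$ and $D_a+\Kdi\succ0$ whose poles are real, distinct, and smaller than $-\alpha$.
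\end{theorem}

The proof uses the fact that, since $\ell\le m$, every interval in \eqref{inter} contains $\ell\pi$.

\begin{lemma}\label{l:flat}
Let $\chi$ be monic of degree $2n$, with rate at least $\alpha>0$. There is $t\in[0,2n]$ such that $\Theta_t(\omega/\alpha)$ lies between $\theta_\chi(\omega)$ and $\ell\pi$ for all $\omega>0$.
\end{lemma}
\begin{proof}
Let $\theta_\chi(\bar\omega)=\ell\pi$. A factor $f=1+\beta s+\gamma s^2$, with $\beta>0$ and $\gamma\ge0$, has $\omega\cot\theta_f=(1-\gamma\omega^2)/\beta$. If $\tilde f$ is another such factor with the same phase at $\bar\omega$, then
\[
\omega\cot\theta_f-\omega\cot\theta_{\tilde f}=\Big(\frac1\beta-\frac1{\tilde\beta}\Big)\Big(1-\frac{\omega^2}{\bar\omega^2}\Big).
\]
Suppose that $\tilde\beta>\beta$. Replacing $f$ by $\tilde f$ then raises the total phase below $\bar\omega$ and lowers it above $\bar\omega$. The total phase is still strictly increasing. So at every $\omega\ne\bar\omega$, its new value lies strictly between the old value and $\ell\pi$. We use two replacements of this kind, up to positive constant factors.

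First, take a factor $s^2+2as+b$ with $b>a^2$. Replace it by $(s+r)^2$, where $r>0$ solves
\[
\frac{r^2-\bar\omega^2}{2r}=\frac{b-\bar\omega^2}{2a}.
\]
The left side increases with $r$, so $r>a\ge\alpha$. Also,
\[
\frac1\beta-\frac1{\tilde\beta}=\frac{b}{2a}-\frac r2=\frac{\bar\omega^2}{2}\Big(\frac1a-\frac1r\Big)>0.
\]
We thus reach $\prod_{j=1}^{2n}(1+T_js)$ with $0\le T_j\le1/\alpha$.

Second, suppose that two time constants satisfy $0<T_j\le T_l<1/\alpha$. Increase $\arctan(T_l\bar\omega)$ and decrease $\arctan(T_j\bar\omega)$ by the same amount, until $T_l=1/\alpha$ or $T_j=0$. By strict convexity of the tangent, $\beta=T_j+T_l$ increases. After finitely many steps, at most one time constant lies in $(0,1/\alpha)$. Take $t=\alpha\sum_jT_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Condition \eqref{opt} holds for $t=2\ell+1$ and the $\alpha$ defined by $\Theta_t(\omega_1/\alpha)=\ell\pi$. It also implies $\alpha\le\alpha_0$. By compactness there is a largest feasible value $\hat\alpha$. Proposition~\ref{p:band} and Lemma~\ref{l:flat} give $\aopt\le\hat\alpha$.

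Conversely, let $(\hat\alpha,t)$ satisfy \eqref{opt}. Regard $\Theta_t(\omega/\hat\alpha)$ as the phase of $\prod_{j=1}^{2n}(1+T_js)$ with $0\le T_j\le1/\hat\alpha$. This phase equals $\ell\pi$ at some $\bar\omega\le\omega_\ell$. In particular $t>2$, so two of the $T_j$ equal $1/\hat\alpha$.

Separate these two slightly, as in the second replacement above. The inequalities become strict at every $\omega_k\neq\bar\omega$. By a much smaller perturbation that preserves $\sum_j\arctan(T_j\bar\omega)$, make all the $T_j$ positive and distinct. The resulting monic polynomial is assignable by Theorem~\ref{t:assign}, and its rate is arbitrarily close to $\hat\alpha$. Finally, add a small positive multiple of $I_m$ to $\Kdi$. Simple real poles remain real under this change.
\end{proof}

\begin{corollary}\label{c:explicit}
Under the hypotheses of Theorem~\ref{t:rate}, $\aopt=\alpha_0$ whenever $\omega_k\cot\frac{(k+m-1)\pi}{2n}\le\alpha_0$ for all $k$. In particular:
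\begin{itemize}
\item[(i)] If $\ell=1$, then $\aopt=\omega_1\cot\frac{\pi}{2n}$, and this rate is attained.
\item[(ii)] If $\ell=m=2$ and $\omega_2\le(3+2\sqrt2)\omega_1$, then $\aopt=\min\{(1+\sqrt2)\omega_1,\ \omega_2\}$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $t=2n$ in \eqref{opt}. For attainment in (i), apply Theorem~\ref{t:assign} to $(s+\alpha_0)^{2n}$.
\end{proof}

\begin{remark}
A stiffer plant can be slower. Let $\ell=m=2$, fix $\omega_1$, and let $\omega_2\to\infty$. The inequality $\Theta_t(\omega_2/\alpha)\le3\pi$ forces $t\le6+o(1)$, while $(\alpha,t)=(\sqrt3\,\omega_1,6)$ is feasible. Thus $\aopt\to\sqrt3\,\omega_1$, which is below the value $(1+\sqrt2)\omega_1$ reached for moderate $\omega_2$.
\end{remark}

\begin{remark}\label{r:virtual}
A virtual mass in the controller is an additional actuated coordinate. It raises $n$ and $m$ by one and preserves the $\omega_k$ and Assumption~\ref{a:rank}. As more are added, $2n\arctan(\omega_\ell/\alpha_0)$ stays bounded, so Corollary~\ref{c:explicit} eventually applies. Hence $\aopt\sim\frac{2n}{\pi}\min_k\omega_k/k$.
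\end{remark}

\section{On natural damping and the gain $\Kint$}\label{s:damp}
A nonzero $\Kint$ is admissible only if $D_u\ne0$. Let $D_u=\epsilon\bar D$ with $\bar D\succ0$ fixed. Put $\Delta=\Phi^\top\bar D\Phi$, and write $\aopt(\epsilon)$ for the optimal rate.

\begin{theorem}\label{t:damp}
Let Assumption~\ref{a:rank} hold.
\begin{itemize}
\item[(i)] $\aopt(\epsilon)\to\aopt(0)$ as $\epsilon\downarrow0$.
\item[(ii)] Let $M_{au}=0$. Suppose that $\chi_0=(s+\alpha_0)^{2n}$ satisfies \eqref{inter} strictly for all indices except one index $k$, and that $\omega_k$ is simple. Then
\begin{equation}\label{sqrtlaw}
\aopt(\epsilon)=\alpha_0+\frac{\sqrt{\epsilon\,\Delta_{kk}\,\alpha_0/n}}{\sin(k\pi/2n)}+O(\epsilon),
\end{equation}
and a rate of this form is attained with all the poles real and equal. If $\Kint=0$ is imposed, the optimal rate is $\alpha_0+O(\epsilon)$.
\end{itemize}
\end{theorem}

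The condition on $\chi_0$ and $\omega_k$ always holds for $\ell=1$. For $\ell=m=2$, it holds if $\omega_2/\omega_1\in(1,3+2\sqrt2)$ and $\omega_2/\omega_1\neq1+\sqrt2$.

\begin{proof}
The roots of $z$ are the eigenvalues of $\left[\begin{smallmatrix}0&\Omega\\-\Omega&-\epsilon\Delta\end{smallmatrix}\right]$, an $O(\epsilon)$ perturbation of a skew-symmetric matrix. So they lie within $O(\epsilon)$ of the points $\pm i\omega_j$.

To prove (i), note that gains admissible at $\epsilon=0$ remain admissible. Hence $\liminf\aopt(\epsilon)\ge\aopt(0)$. Conversely, suppose that a rate of at least $\alpha>0$ is achieved along a sequence $\epsilon\to0$. The interval in \eqref{band} contains $\ell\pi$, so Lemma~\ref{l:flat} gives $t_\epsilon$ with
\[
\theta_z(\omega)\le\Theta_{t_\epsilon}(\omega/\alpha)\le\theta_z(\omega)+m\pi.
\]
Pass to a limit point of $t_\epsilon$, with $\omega$ fixed and different from the antiresonances. Then let $\omega$ approach each antiresonance from both sides. This gives \eqref{opt}, so $\alpha\le\aopt(0)$.

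To prove (ii), put $\varphi=k\pi/2n$ and $\delta=\Delta_{kk}$. The hypothesis gives $\alpha_0=\omega_k\cot\varphi$.

\emph{Upper bound.} The root of $z$ near $i\omega_k$ is $i\omega_k-\epsilon\delta/2+O(\epsilon^2)$. For fixed $x>0$ and $\omega=\omega_k+x\sqrt\epsilon$, it follows that
\begin{equation}\label{thetaz}
\theta_z(\omega)=k\pi-\frac{\delta\sqrt\epsilon}{2x}+O(\epsilon).
\end{equation}
By \eqref{phasebound} and \eqref{band}, every achievable rate is at most
\[
\omega\cot\frac{\theta_z(\omega)}{2n}=\alpha_0+\Big(x\cot\varphi+\frac{\omega_k\delta}{4nx\sin^2\varphi}\Big)\sqrt\epsilon+O(\epsilon).
\]
Minimizing the bracket over $x$ gives the coefficient in \eqref{sqrtlaw}.

\emph{Lower bound.} Let $\psi$ range over the monic polynomials of degree $2n$ near $\chi_0$ in the hyperplane $\Im\psi(i\omega_k)=0$. Case (b) in the proof of Theorem~\ref{t:assign} realizes $\psi$ with data $N$, $d$, $c_k$ that can be chosen to depend smoothly on $\psi$. The $k$th column of $N$ is $\omega_k^2e_k+c_ke_n$. Put $g=col(\Delta e_k/\delta,0_m)$, so that $g_k=1$, and define
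\begin{align*}
\hat C&=\diag(\epsilon\Delta,0_{m\times m})+d\,e_ne_n^\top+\tau e_ng^\top,\\
F(\psi,\tau,\epsilon)&=\det(s^2I_n+s\hat C+N).
\end{align*}
By the Cauchy--Schwarz inequality, $\delta gg^\top\preceq\diag(\Delta,0)$. So the corresponding gains are admissible if
\begin{equation}\label{adm}
|\tau|/\sqrt d\le2\sqrt{\epsilon\delta}.
\end{equation}

For $\epsilon=0$ and $s=i\omega_k$, the $k$th row of the matrix defining $F$ is $c_ke_n^\top$, and its $k$th column is $(c_k+i\omega_k\tau)e_n$. The parameter $\tau$ occurs only in the last row. Therefore
\begin{equation}\label{turn}
F(\psi,\tau,0)(i\omega_k)=\psi(i\omega_k)\,(1+i\omega_k\tau/c_k).
\end{equation}
We have $F(\psi,0,0)=\psi$, and \eqref{turn} shows that $\partial_\tau F$ is transversal to the hyperplane. By the implicit function theorem, $F=(s+\alpha)^{2n}$ has a smooth solution $(\psi,\tau)$ for $(\alpha,\epsilon)$ near $(\alpha_0,0)$. At $\epsilon=0$, \eqref{turn} gives
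\[
\omega_k\tau/c_k=\tan\big(2n\arctan(\omega_k/\alpha)\big),
\]
whose derivative at $\alpha_0$ is $-2n\sin^2\varphi/\omega_k$. Differentiating the phase in \eqref{pf} for $\chi_0$ at $\nu_k=\omega_k$ gives
\[
\frac{2d\omega_k^2}{c_k^2}=\theta_{\chi_0}'(\omega_k)=\frac{2n\alpha_0\sin^2\varphi}{\omega_k^2}.
\]
Combining the two identities,
\[
\frac{\tau}{\sqrt d}=-2\sqrt{\frac n{\alpha_0}}\,(\alpha-\alpha_0)\sin\varphi+O\big(\epsilon+(\alpha-\alpha_0)^2\big).
\]
Hence \eqref{adm} holds for some $\alpha$ of the form \eqref{sqrtlaw}. Also, $\tau=0$ for some $\alpha=\alpha_0+O(\epsilon)$, and then $\Kint=0$.

\emph{Upper bound for $\Kint=0$.} Consider admissible gains with $\Kint=0$ and rate at least $\alpha_0$. By \eqref{band} and \eqref{thetaz}, inequality \eqref{phasebound} with $\alpha=\alpha_0$ and $\omega=\omega_k+\sqrt\epsilon$ is tight up to $O(\sqrt\epsilon)$. The same is then true of \eqref{quad} for every quadratic factor, which forces $a\to\alpha_0$ and $b\to\alpha_0^2$. So $\chi\to\chi_0$ uniformly over such gains, and $N$ and $\hat C$ are bounded by Lemma~\ref{l:normal}.

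Deleting the block $\epsilon\Delta$ from $\hat C$ therefore changes $\chi$ by $O(\epsilon)$ and leaves it Hurwitz. It also preserves admissibility, since $C_{\tt int}=0$. Applying \eqref{inter} to the new polynomial gives $\theta_\chi(\omega_k)\ge k\pi-O(\epsilon)$. By \eqref{phasebound}, the rate is at most $\alpha_0+O(\epsilon)$.
\end{proof}

\section{Case studies}\label{s:case}
\subsection{One elastic joint and one virtual mass}
For a single joint with an undamped link, Corollary~\ref{c:explicit} gives $\aopt=\omega_1$. One virtual mass raises this to $\sqrt3\,\omega_1$. With time scaled so that $\omega_1^2=1/3$, the construction in Theorem~\ref{t:assign} returns
\[
N=\begin{bmatrix}1/3&0&\sqrt8/3\\0&3&\sqrt{24}\\ \sqrt8/3&\sqrt{24}&35/3\end{bmatrix},\quad \hat C=\diag(0,0,6),
\]
for which $\chi=(s+1)^6$. The coordinates are the link, the virtual mass, and the motor, in this order.

\subsection{A planar manipulator with flexible joints}
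The manipulator in \cite[Section VI-B]{source} has $M=\diag(M_l(q_u),M_m)$ and $U=\frac12(q_a-q_u)^\top K_s(q_a-q_u)$. We absorb its input scaling into $u$. If $v$ denotes \eqref{control} without its last term, then
\[
\ddot q_a=(M_m+\Kke)^{-1}\big(v-D_a\dot q_a-K_s(q_a-q_u)\big).
\]
So \eqref{control} is a linear static state feedback, and $\Kke$ is the familiar shaping of the motor inertia by joint torque feedback \cite{ott}.

The gains of Theorem~\ref{t:rate} make the nonlinear closed loop globally asymptotically stable, by the argument of \cite{tomei}. The shaped energy is proper and nonincreasing. If it is constant along a solution, then $q_a$ is constant, and the motor equation makes $q_u$ constant. The only equilibrium is $q_\star$, so LaSalle's principle applies.

At the set point used in \cite{source}, $K_s=\diag(8.43,16.86)$ and
\[
M_l\approx\begin{bmatrix}0.1892&0.0228\\0.0228&0.0111\end{bmatrix}.
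\]
With $\Kke=0$, the rule of \cite[Theorem 4]{source} requires the smallest eigenvalue of the damping matrix to exceed $3.5$. The link damping limits that eigenvalue to $0.0077$.

Now neglect the link damping. The antiresonances are $\omega_1\approx6.65$ and $\omega_2\approx45.1$~rad/s. Their ratio exceeds $3+2\sqrt2$, and \eqref{opt} gives
\[
\aopt\approx14.3\ \mathrm{s}^{-1},\qquad t\approx7.21.
\]
The limiting spectrum has seven poles at $-14.3$ and one near $-69$. For comparison, $\alpha_0\approx16.1$. A design that splits the loop into two independent pairs, each with one link mode and one actuator, has rate at most $\omega_1\approx6.65$. Coupling the modes through the gains thus more than doubles the achievable rate, with real poles.

\section{Concluding remarks and future work}\label{s:end}
For undamped unactuated coordinates and under Assumption~\ref{a:rank}, the antiresonances and the number of actuators determine all the stable spectra assignable by \eqref{control}. Requiring real poles does not lower the optimal rate, and gyroscopic gains do not raise it. Under the hypotheses of Theorem~\ref{t:damp}(ii), the gain $\Kint$ converts natural damping of size $\epsilon$ into an improvement of order $\sqrt\epsilon$.

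These results concern pole locations. Real poles alone do not exclude overshoot, and nearly coincident poles are sensitive to modeling errors. The upper bounds apply to every subclass of \eqref{control}, but the constructions need the freedom to choose $\Kke$. The assignable set for fixed actuator inertia, and for plants with $\ell>m$, remains open.

\end{document}
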